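# HOW MANY DEGREES OF FREEDOM CAN A HETEROSKEDASTIC TEST FOR DIMENSION SUBTRACT?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bura (2003) tests whether the inverse regression curve of $p$ predictors spans at most $k$ dimensions by smoothing at $q$ points and using a chi-square law with $q(p-k)-k(p-k)$ degrees of freedom. We ask how much of this subtraction survives when $\mathrm{Cov}(\mathbf X|Y)$ varies freely and the level must hold over the whole null hypothesis. We study the minimum chi-square statistic, with a constant critical value, in the normal limit of a local smoother. For fixed $1\le k<p$ and $q\to\infty$, the amount that can be subtracted lies between $(p-k)/2$ and $p/2$. When $k$ is small relative to $p$, it is therefore about $p/2$ rather than $kp$. If $k$ and $p-k$ both diverge, $O(p)$ points suffice to drive the size of the usual test to one. The examples are built from totally positive subspaces. They can be realized with normal predictors, using shrinking inverse regression curves and ill-conditioned conditional covariances.

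*Key words and phrases:* Dimension reduction, heteroskedasticity, inverse regression, minimum chi-square, total positivity, waist inequality.

## 1. Introduction

The regression of a response $Y$ on a $p$-vector $\mathbf X$ is easier to study once $\mathbf X$ has been replaced by a few linear combinations. Inverse regression finds such combinations from $S_{\mathrm E(\mathbf X|Y)}$, the span of the curve $\mathrm E(\mathbf X|Y)-\mathrm E(\mathbf X)$. Their number is chosen by testing

$$H_0:\ \dim S_{\mathrm E(\mathbf X|Y)}\le k. \tag{1}$$

Bura (2003) estimates the curve at $q\ge p$ points with a linear smoother and measures the distance from the estimates to the best fitting $k$-dimensional subspace. Her reference law is chi-square with

$$(q-k)(p-k)=q(p-k)-k(p-k) \tag{2}$$

degrees of freedom. The first term counts residual coordinates, and the second counts the parameters of the fitted subspace. When $\mathrm{Cov}(\mathbf X|Y)$ is constant, the subtraction is safe however weak the curve may be. When it varies, omitting the subtraction is safe. This article asks how much can be subtracted in the second case.

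We work in the normal limit of a smoother with disjoint windows, where the $q$ estimates are independent and have arbitrary known covariance matrices. We consider the minimum chi-square statistic and constant critical values that are valid under every null distribution. For $1\le k<p$ there are three results.

1. For every $q$, fitting the subspace lowers the null mean by at least $(p-k)/2$. For fixed $p$ and $q\to\infty$, the critical value may be lowered by the same amount, up to $o(1)$.
2. For fixed $p$ and $q\to\infty$, no reduction exceeding $p/2+o(1)$ holds uniformly, whatever the value of $k$.
3. If $k$ and $p-k$ both diverge, subtracting any fixed positive fraction of $k(p-k)$ gives a size that tends to one, for suitable $q=O(p)$.

For $k=1$ the first two results locate the answer within half a degree of freedom. For $k$ small relative to $p$ they show that the fraction of the usual subtraction that survives is about $1/(2k)$.

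Earlier work is reviewed in Section 2, and the statistic is defined in Section 3. Section 4 contains the bounds. Section 5 realizes the examples with local linear smoothers and normal predictors, and Section 6 discusses limitations. The three theorems are proved in the appendix.

## 2. Background: Rank Tests with Unequal Covariances

Suppose that $Y$ is independent of $\mathbf X$ given $\boldsymbol\eta^T\mathbf X$, and that $\mathrm E(\mathbf X|\boldsymbol\eta^T\mathbf X)$ is linear. Li (1991) showed that $\dim S_{\mathrm E(\mathbf X|Y)}\le\mathrm{rank}(\boldsymbol\eta)$. Tests of (1) thus give a lower bound on the structural dimension, which may be strict.

Bura (2003, Sec. 4.2) allows $\mathrm{Cov}(\mathbf X|Y)$ to depend on $Y$. Her Lemma 2 assumes, however, that these matrices converge to a single matrix, so the limiting covariance is again a Kronecker product. Without that structure, whitening the vectorized estimate need not preserve its rank. The natural replacement is the minimum chi-square statistic of Cragg and Donald (1997), used in inverse regression by Cook and Ni (2005). Its limit has the degrees of freedom (2) at a fixed matrix of rank exactly $k$. That result does not cover curves whose size is comparable to the sampling error.

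Under Kronecker structure the chi-square law is an upper bound over the whole null hypothesis (Schott (1984), Guggenberger, Kleibergen, Mavroeidis and Chen (2012)). Guggenberger, Kleibergen and Mavroeidis (2024) extend this to approximate Kronecker structure. For general covariances, Lee (2015) reports over-rejection by the closely related subvector Anderson-Rubin test, and Chen and Fang (2019) show that standard rank tests can over-reject at lower rank. Andrews and Mikusheva (2016) give valid critical values that depend on a bound on the curvature of the null set.

Local smoothing produces an intermediate structure, with independent rows that have different covariances. We know of no published result on the worst-case loss for this structure and general $k$.

## 3. The Minimum Chi-Square Statistic

Let $1\le k<p\le q$, $\nu=p-k$ and $N=q\nu$. We observe independent vectors

$$x_i\sim N_p(\mu_i,\Sigma_i),\qquad i=1,\ldots,q,$$

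with known positive definite $\Sigma_i$. Let $\mathcal G$ be the compact set of $k$-dimensional subspaces of $\mathbb R^p$. The parameters form a *null configuration* if all the $\mu_i$ lie in some $S_0\in\mathcal G$.

The squared Mahalanobis distance from $x$ to $S\in\mathcal G$ is

$$r(S;x,\Sigma)=\max_{0\ne v\perp S}\frac{(v^Tx)^2}{v^T\Sigma v}=(Tx)^T(T\Sigma T^T)^{-1}Tx, \tag{3}$$

where $T$ is any $\nu\times p$ matrix with null space $S$. Put

$$r_i(S)=r(S;x_i,\Sigma_i),\qquad R(S)=\sum_{i=1}^q r_i(S),\qquad Q=\min_{S\in\mathcal G}R(S).$$

This is the likelihood ratio statistic. It is unchanged by a common nonsingular transformation of the rows $x_i$. When the $\Sigma_i$ are equal, it is the sum of the $\nu$ smallest squared singular values of the whitened data, which is Bura's $\Lambda_k$.

Each $r_i(S)$ is noncentral $\chi^2_\nu$, and under the null $Q\le R(S_0)\sim\chi^2_N$. Fix $\alpha\in(0,1)$ and let $\chi^2_N(\alpha)$ be the upper $\alpha$ quantile. Let $c_\alpha(q)$ be the smallest $c$ such that $P(Q>c)\le\alpha$ for every null configuration. We measure the permissible subtraction by

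$$\bar s(q)=N-\sup \mathrm E\,Q,\qquad s_\alpha(q)=\chi^2_N(\alpha)-c_\alpha(q),$$

where the supremum is over null configurations. The calibration (2) corresponds to the value $k\nu$, since $\chi^2_N(\alpha)-\chi^2_{N-k\nu}(\alpha)\to k\nu$ as $q\to\infty$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

## 4. Bounds on the Degrees of Freedom

Take a null configuration and coordinates in which $S_0=\mathbb R^k\times\{0\}$. Regressing the first block on the second gives

$$x_i=(g_i+B_iz_i,\ A_iz_i).$$

Here $z_i\sim N_\nu(0,I)$, $A_i$ is nonsingular, and $g_i$ is a nondegenerate normal vector independent of $z_i$. Replacing $z_i$ by $\zeta_i$ moves $x_i$ through the Mahalanobis distance $|z_i-\zeta_i|$.

Condition on the $g_i$. Let $\mathcal V$ be the closed set of $\zeta=(\zeta_1,\ldots,\zeta_q)\in\mathbb R^N$ for which the vectors $(g_i+B_i\zeta_i,A_i\zeta_i)$ span at most $k$ dimensions. With $z=(z_1,\ldots,z_q)$,

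$$Q\le\mathrm{dist}^2(z,\mathcal V)=|z|^2-G(z),\qquad G(z)=\max_{\zeta\in\mathcal V}(2z^T\zeta-|\zeta|^2). \tag{4}$$

The function $G$ is convex. Since $0\in\mathcal V$, it satisfies $G\ge G(0)=0$.

### 4.1. Uncorrelated components

The usual argument for Kronecker covariances gives slightly more.

**Proposition 1.** *Suppose $S_0$ has a complement $S_1$ such that the $S_0$ and $S_1$ components of every $x_i$ are uncorrelated. Then $Q$ is stochastically no larger than $\chi^2_{N-k\nu}$.*

**Proof.** In adapted coordinates every $B_i=0$. Then $\mathcal V$ contains $(A_i^{-1}\Theta g_i)_{i\le q}$ for every $\nu\times k$ matrix $\Theta$. These points form a linear space, almost surely of dimension $k\nu$. Now use (4). ∎

This covers equal covariances. It also covers regressions in which the two assumptions at the start of Section 2 hold with $\mathrm{rank}(\boldsymbol\eta)=k$. Indeed, $V=\mathbf X-\mathrm E(\mathbf X|\boldsymbol\eta^T\mathbf X)$ then satisfies $\mathrm E(V|\boldsymbol\eta^T\mathbf X,Y)=0$, so $\mathrm E(V|Y)=0$ and $\mathrm{Cov}(V,\boldsymbol\eta^T\mathbf X|Y)=0$. Hypothesis (1) imposes no such restriction, and from now on the $\Sigma_i$ are arbitrary.

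### 4.2. What can always be subtracted

**Lemma 1.** *For almost all $g_1,\ldots,g_q$ and every $\sigma>0$, the variable $G(\sigma z)+G(-\sigma z)$ is stochastically no smaller than $\sigma^2\chi^2_\nu$.*

**Proof.** Let $\gamma_i$ be the first coordinate of $g_i$, which is almost surely nonzero. For a unit vector $u\in\mathbb R^\nu$, let $b_i(u)$ be the first coordinate of $B_iA_i^{-1}u$. For $\tau>\max_ib_i(u)$ put

$$\zeta_i(u,\tau)=\frac{\gamma_iA_i^{-1}u}{\tau-b_i(u)}.$$

All the vectors $(g_i+B_i\zeta_i,A_i\zeta_i)$ lie in the $k$-dimensional space $\{(w,\lambda u):w\in\mathbb R^k,\ \lambda\in\mathbb R,\ w_1=\tau\lambda\}$. Hence $\zeta(u,\tau)\in\mathcal V$.

Fix $\varrho>0$. As $\tau$ increases, $|\zeta(u,\tau)|$ decreases strictly from $\infty$ to $0$. So a unique $\tau(u)$, continuous in $u$, makes $a(u)=\zeta(u,\tau(u))$ satisfy $|a(u)|^2=\varrho^2/2$. In each block, $a(u)$ and $a(-u)$ point in opposite directions. The odd map $D(u)=a(u)-a(-u)$ therefore has $|D(u)|\ge\varrho$.

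The first block of $D(u)$ is a positive multiple of $\gamma_1A_1^{-1}u$. Consequently the cone $\{tD(u):t\ge0,\ |u|=1\}$ is the graph of a continuous odd map $\Phi:\mathbb R^\nu\to\mathbb R^{N-\nu}$. Its intersection with the unit sphere is the zero set of the odd map $(y,y')\mapsto y'-\Phi(y)$. By the waist inequality (Theorem 4 in the appendix), the neighborhoods of this set are at least as large as those of a great sphere $\mathbb S^{\nu-1}$. Since $z/|z|$ is uniform and independent of $|z|$,

$$M(z)=\max_u z^TD(u)/|D(u)|$$

is stochastically no smaller than $\chi_\nu$. If $\sigma M(z)\ge\varrho$, the maximizing $u$ gives

$$G(\sigma z)+G(-\sigma z)\ge2\sigma z^T\{a(u)-a(-u)\}-\varrho^2\ge\varrho^2.$$

As $\varrho$ was arbitrary, the lemma follows. ∎

**Theorem 1.** *For all $1\le k<p\le q$, $\bar s(q)\ge(p-k)/2$. For fixed $p$, $k$ and $\alpha$, $\liminf_{q\to\infty}s_\alpha(q)\ge(p-k)/2$.*

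### 4.3. What cannot be subtracted

We construct many rows that confine the fitted subspace to an open set but hardly affect the fit well inside it. A further $p$ rows keep it away from the boundary. Each of these can absorb one noise coordinate, in one direction only.

Represent $S$ as the row space of a $k\times p$ matrix. Let $\Delta_I(S)$ be its minor on the $k$-set $I$ of columns, taken in increasing order. These minors are determined up to a common factor. The open set $\mathcal G_+$ of *totally positive* subspaces consists of those whose minors are all nonzero and of one sign. Fix $S_0\in\mathcal G_+$, for instance from a Vandermonde matrix, and put $P_I=\Delta_I(S)/\Delta_I(S_0)$.

Call $I$ and $J$ *adjacent* if they share $k-1$ elements. With indices modulo $p$, define

$$I_j=\{j-k+1,\ldots,j\},\qquad J_j=(I_j\setminus\{j\})\cup\{j+1\},\qquad \rho_j=P_{J_j}/P_{I_j}.$$

Up to constants, the $\rho_j$ are the terms of the superpotential of Marsh and Rietsch (2020). Its properness on $\mathcal G_+$ is familiar in that subject (compare Rietsch (2006)). We prove the quantitative form that we need, which says that these $p$ functions control a set of dimension $k\nu$.

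**Lemma 2.** *There are constants $C_1,C_2$ such that $P_J/P_I\le C_1(1+\max_j\rho_j)^{C_2}$ on $\mathcal G_+$ for all $k$-sets $I,J$. In particular, $\{S\in\mathcal G_+:\max_j\rho_j\le t\}$ is compact for each $t$.*

**Proof.** Take the minors positive. Let $a,b,j,j+1$ be distinct and in cyclic order, and let $H$ be a $(k-2)$-set avoiding them. The three-term Plücker relation reads

$$\Delta_{H,a,j}\,\Delta_{H,b,j+1}=\Delta_{H,a,b}\,\Delta_{H,j,j+1}+\Delta_{H,a,j+1}\,\Delta_{H,b,j}.$$

Consider $\Delta_{H',j+1}/\Delta_{H',j}$ for $(k-1)$-sets $H'$ avoiding $j$ and $j+1$. By the relation, this ratio increases when an element of $H'$ is replaced by a later one in the order $j+2,\ldots,j-1$. It is therefore largest at $H'=I_j\setminus\{j\}$. For $k=1$ or $k=p-1$ this is the only choice of $H'$.

Thus moving one element of a $k$-set forward to a vacant neighboring position multiplies the minor by at most $\max_j\Delta_{J_j}/\Delta_{I_j}$. A bounded number of such moves takes any $I$ to any $J$: gather the elements into a cyclic interval, rotate it to $\{1,\ldots,k\}$, and spread it out. ∎

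The next lemma turns a ratio of adjacent minors into an observation.

**Lemma 3.** *Let $I,J$ be adjacent, $\lambda\in[0,1]$ and $\beta\ge0$. On $\mathcal G_+$ put*

$$F(S)=\frac{\beta(P_J-P_I)}{(1-\lambda)P_I+\lambda P_J}.$$

*There are $\mu\in S_0$ and nondegenerate vectors $x_\delta\sim N_p(\mu,\Sigma_\delta)$, $\delta>0$, defined jointly with independent $z\sim N(0,1)$ and $\xi\sim N_{\nu-1}(0,I)$, with the following properties.*

*(i) Almost surely, $r(S;x_\delta,\Sigma_\delta)\to\{z+F(S)\}^2+|\xi|^2$ as $\delta\to0$, uniformly on compact subsets of $\mathcal G_+$.*

*(ii) For every $S\in\mathcal G$, with $|\Delta|^2$ the sum of its squared minors,*

$$r(S;\mu,\Sigma_\delta)\ge\frac{\beta^2(P_J-P_I)^2}{\{(1-\lambda)P_I+\lambda P_J\}^2+\delta^2|\Delta|^2}. \tag{5}$$

**Proof.** Let $v(S)$ be supported on $I\cup J$, with entries $\pm\Delta_{(I\cup J)\setminus\{j\}}$ of alternating sign. By Cramer's rule, $v(S)\perp S$. Two of its entries are $\pm\Delta_I$ and $\pm\Delta_J$. Hence there are fixed vectors $\sigma$ and $\mu'$ with

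$$v(S)^T\sigma=(1-\lambda)P_I+\lambda P_J,\qquad v(S)^T\mu'=\beta(P_J-P_I).$$

Let $E$ be the span of the $\nu-1$ coordinate vectors outside $I\cup J$. For $S\in\mathcal G_+$ we have $S\cap E=\{0\}$, so $S\oplus E=v(S)^\perp$. Since $v(S_0)^T\mu'=0$, some $\mu\in S_0$ has $\mu-\mu'\in E$. Set

$$x_\delta=\mu+\sigma z+\delta^{-1}\xi+\delta w,$$

with $z$, $\xi$ and $w$ independent and standard normal in $\mathbb R$, $E$ and $\mathbb R^p$. Taking $v=v(S)$ in (3) proves (ii), which is trivial if $v(S)=0$.

For $S\in\mathcal G_+$ we have $\mathbb R^p=S\oplus\mathrm{span}(\sigma)\oplus E$. Let $t_S$ and $u_S$ give the coordinates along $\sigma$ and $E$. They are continuous in $S$, and $t_S(\mu)=F(S)$. The map $T=(t_S,\delta u_S)$ has null space $S$. Locally uniformly in $S$, $T\Sigma_\delta T^T\to I$ and $Tx_\delta\to(z+F(S),\xi)$. The last expression in (3) gives (i). ∎

**Theorem 2.** *Fix $1\le k<p$. For all large $q$ there are a null configuration and a random variable $T_q$ with the mixture law*

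$$\sum_{j=0}^p2^{-p}\binom pj\,\chi^2_{N-j},$$

*such that $P(Q<T_q-\epsilon_q)=O(q^{-3})$ for constants $\epsilon_q\to0$. Consequently, $\limsup_q\bar s(q)\le p/2$ and $\limsup_qs_\alpha(q)\le p/2$ for each $\alpha$.*

Together the theorems give, for fixed $p$, $k$ and $\alpha$,

$$\frac{p-k}2\le\liminf_{q\to\infty}s_\alpha(q)\le\limsup_{q\to\infty}s_\alpha(q)\le\frac p2. \tag{6}$$

If $p\ge3$ then $k\nu>p/2$, so the calibration (2) exceeds its level for all large $q$.

### 4.4. A number of points proportional to $p$

For fixed $p$, the excess size guaranteed by (6) is only of order $q^{-1/2}$. A much larger distortion results when many copies of the construction share the same rows.

**Theorem 3.** *For each $\gamma\in(0,1)$ there is a constant $C$ with the following property. Along any sequence with $\min(k,p-k)\to\infty$, there are integers $p\le q\le Cp$ and null configurations, with means of rank exactly $k$, such that*

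$$P\{Q>q(p-k)-\gamma k(p-k)\}\to1.$$

For these $q$, a chi-square variable with at most $N$ degrees of freedom has standard deviation $O(p)=o(k\nu)$. A test that subtracts a fixed fraction larger than $\gamma$ of $k\nu$ therefore has size tending to one. This includes the calibration (2).

## 5. Application: Local Linear Smoothers

Fix distinct points $y_1,\ldots,y_q\in(0,1)$. Let $W_{ij}$ be the local linear weights at $y_i$ from a sample of size $n$. The kernel $K$ is a bounded symmetric density on $[-1,1]$, and the bandwidth satisfies $h\to0$ and $nh\to\infty$. Put

$$\omega_i=\sum_jW_{ij}^2,\qquad \hat x_i=\omega_i^{-1/2}\sum_jW_{ij}(\mathbf X_j-\bar{\mathbf X}).$$

Let $\hat\Sigma_i$ be the sample covariance of the $\mathbf X_j$ with $|Y_j-y_i|\le h$. Let $\hat Q$ be the statistic $Q$ computed from the pairs $(\hat x_i,\hat\Sigma_i)$.

**Proposition 2.** *For every null configuration there is a sequence of regressions satisfying (1) along which $\hat Q\to Q$ in distribution. In each, $\mathbf X\sim N_p(0,I)$, $Y$ is uniform on $[0,1]$, and $\mathrm E(\mathbf X|Y)$ and $\mathrm{Cov}(\mathbf X|Y)$ are infinitely differentiable.*

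**Proof.** Rescale so that all eigenvalues of the $\Sigma_i$ are below $1/2$. Put $a_n^2=\int K^2/(nh)$. Let $\ell_{in}$ be the density of $N_p(a_n\mu_i,\Sigma_i)$ divided by the standard normal density $\phi$. These ratios have a common bound $C$.

Choose smooth functions $\psi_i$ with disjoint supports such that $-1/C\le\psi_i\le1$, $\int_0^1\psi_i=0$, and $\psi_i=1$ near $y_i$. Then

$$\phi(x)\Big[1+\sum_i\psi_i(y)\{\ell_{in}(x)-1\}\Big]$$

is a density with the required marginals and smooth conditional moments. Its inverse regression curve is $a_n\sum_i\psi_i(y)\mu_i$, which lies in $S_0$.

For small $h$, given the responses, the sums $\sum_jW_{ij}\mathbf X_j$ are independent $N_p(a_n\mu_i,\omega_i\Sigma_i)$. In probability, $\omega_i/a_n^2\to1$, $\hat\Sigma_i\to\Sigma_i$ and $\bar{\mathbf X}/a_n\to0$. The result follows because $Q$ is continuous in the rows and their covariance matrices. ∎

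Thus normal predictors, and with them the linearity condition, do not exclude the examples of Theorems 2 and 3.

## 6. Discussion

Under unrestricted heteroskedasticity, the number of fitted parameters is a poor guide to the worst-case null law. For $k\le p/2$ and large $q$, a subspace with $k(p-k)$ parameters can be relied on to absorb only between $p/4$ and $p/2$ degrees of freedom. The negative results also apply to $R(\hat S)$ for any other estimate $\hat S$, since $R(\hat S)\ge Q$.

The results have several limits. They concern hypothesis (1): by Proposition 1, the over-rejecting regressions of Section 5 have structural dimension above $k$, through directions that the inverse mean does not reveal. The covariance matrices in the examples are ill-conditioned, and no attempt was made to keep the constants small. Critical values that depend on the $x_i$ are not covered. Finally, the bounds in (6) differ by $k/2$, so they do not determine the order of the answer when $p-k=o(p)$.

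## Appendix

The following version of Gromov's (2003) waist inequality was used in Lemma 1.

**Theorem 4.** [Akopyan and Karasev (2020), Thm. 4.1 of the arXiv version] *Let $f:\mathbb S^n\to\mathbb R^d$, $d\le n$, be continuous and odd. For every $t>0$, the $t$-neighborhood of $f^{-1}(0)$ in $\mathbb S^n$ has volume at least that of the $t$-neighborhood of a great sphere $\mathbb S^{n-d}$.*

We also use a standard maximal inequality. Let $W_1,\ldots,W_q$ be independent, and let $\mathcal F$ be a separable VC-subgraph class of functions with values in $[0,b]$. Then

$$\mathrm E\sup_{f\in\mathcal F}\Big|\sum_i\{f(W_i)-\mathrm Ef(W_i)\}\Big|\le Cb\sqrt q, \tag{7}$$

where $C$ depends only on the VC index (van der Vaart and Wellner (1996), Lemma 2.3.6, Thm. 2.6.7 and Cor. 2.2.8).

Let $\varphi_N$ be the $\chi^2_N$ density at $\chi^2_N(\alpha)$. It has exact order $N^{-1/2}$. By Fourier inversion, the derivative of the density is uniformly $O(1/N)$. Let $t=\chi^2_N(\alpha)-s$ with $s$ bounded, let $j$ be fixed, and let $\Gamma$ be a bounded variable independent of $\chi^2_N$. Taylor expansion gives

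$$P(\chi^2_N>t+\Gamma)=\alpha+(s-\mathrm E\Gamma)\varphi_N+O(1/N), \tag{8}$$

$$P(\chi^2_{N-j}>t)=\alpha+(s-j)\varphi_N+O(1/N). \tag{9}$$

For (9), write $\chi^2_N$ as the sum of independent $\chi^2_{N-j}$ and $\chi^2_j$ variables.

**Proof of Theorem 1.** Lemma 1 and the symmetry of $z$ give $\mathrm EG(z)\ge\nu/2$. With (4), this proves the first claim.

Fix $s<\nu/2$. Choose $\sigma<1$ and $b<\infty$ such that $s'=\frac12\mathrm E\min(\sigma^2\chi^2_\nu,b)>s$. Put $t=\chi^2_N(\alpha)-s$ and

$$\Gamma=\min\{G(\sqrt t\,z/|z|),\,b\}.$$

This variable is independent of $|z|$. The function $G$ is nondecreasing along rays from the origin. By (4), $Q>t$ therefore implies $|z|^2>t+\Gamma$.

Since $P(\sigma|z|\le\sqrt t)\to1$, the same monotonicity gives $\mathrm E\Gamma\ge\mathrm E\min\{G(\sigma z),b\}-o(1)$. By symmetry, subadditivity of $\min(\cdot,b)$ and Lemma 1, the last expectation is at least $s'$. Now (8) yields

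$$P(Q>t)\le\alpha+\{s-s'+o(1)\}\varphi_N,$$

uniformly over null configurations. The right side is below $\alpha$ for large $q$. ∎

**Proof of Theorem 2.** Let $L=\log q$. Constants may depend on $p$, $k$ and $S_0$, but not on $q$ or $\delta$. Let $e$ be the number of unordered adjacent pairs, fix an order within each, and put $M=\lfloor(q-p)/e\rfloor-1$. Take independent rows from Lemma 3, with a common $\delta$, as follows.

- There are $p$ *barrier rows*, with $(I,J)=(I_j,J_j)$, $\lambda=0$ and $\beta=1/L$. For these, $F_j=(\rho_j-1)/L$.
- For each adjacent pair there are $M+1$ *wall rows*, with $\lambda=0,1/M,\ldots,1$ and $\beta=q^{-5/8}$.
- The remaining rows, fewer than $e$ in number, have $\beta=0$.

In this proof, $z_i$ and $\xi_i$ are the variables of Lemma 3. Write $F^b,z^b$ and $F^w,z^w$ for the vectors of barrier and wall values. Cover $\mathcal G$ by

$$\mathcal Z_1=\{S\in\mathcal G_+:|F^b|\le L^2\},\qquad \mathcal Z_2=\{S\in\mathcal G_+:L^2<|F^b|\le q\},$$

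$$\mathcal Z_3=\mathcal G\setminus\{S\in\mathcal G_+:|F^b|<q\}.$$

Call an event *likely* if its complement has probability $O(q^{-3})$.

*Step 1: every subspace in $\mathcal Z_3$ is far from some mean.* If $S\in\mathcal Z_3\cap\mathcal G_+$, some barrier row has $F_j^2\ge q^2/p$.

If $S\notin\mathcal G_+$, normalize one minor to be positive. The adjacency graph is connected, so a positive minor is adjacent to a nonpositive one. For this pair, $\lambda^*=P_I/(P_I-P_J)$ lies in $[0,1]$, and

$$(1-\lambda)P_I+\lambda P_J=(\lambda-\lambda^*)(P_J-P_I).$$

At the nearest grid point, the limit of (5) as $\delta\to0$ is at least $4M^2q^{-5/4}$, which has order $q^{3/4}$.

In both cases, for large $q$, the limit of (5) exceeds $4q^{2/3}$ for some row. The right side of (5) is continuous in $S$ and increases as $\delta$ decreases, and $\mathcal Z_3$ is compact. Hence, for all sufficiently small $\delta$,

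$$\max_i r(S;\mu_i,\Sigma_i)>4q^{2/3}\qquad\text{for all }S\in\mathcal Z_3. \tag{10}$$

*Step 2: the minimum is not in $\mathcal Z_3$.* Put $R_L(S)=\sum_i\min\{r_i(S),L^2\}$. It is likely that $|\Sigma_i^{-1/2}(x_i-\mu_i)|\le L$ for all $i$. In that case $R(S_0)=R_L(S_0)$. Also, (10) and the triangle inequality give $R(S)\ge R_L(S)+q^{2/3}$ on $\mathcal Z_3$.

A noncentral chi-square variable is stochastically larger than a central one, so $\mathrm ER_L(S)\ge\mathrm ER_L(S_0)$ for every $S$.

Multiply the last expression in (3) by $\det(T\Sigma T^T)$. This shows that $\{(x,\Sigma,t):r(S;x,\Sigma)>t\}$ is the positivity set of a polynomial of degree at most $\nu+1$. Such sets form a VC class whose index is bounded in terms of $p$. So (7) applies to $R_L$, with $W_i=(x_i,\Sigma_i)$ and $b=L^2$. Changing one row changes $R_L$ by at most $L^2$. For large $q$, the bounded differences inequality therefore gives

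$$P\Big\{\sup_S|R_L(S)-\mathrm ER_L(S)|>L^3\sqrt q\Big\}\le\exp(-L^2/2).$$

Combining these facts, it is likely that

$$R(S)\ge R(S_0)+q^{2/3}/2\qquad\text{for all }S\in\mathcal Z_3. \tag{11}$$

*Step 3: the wall rows absorb little noise.* By Lemma 2, $\mathcal Z_1\cup\mathcal Z_2$ is a compact subset of $\mathcal G_+$. It contains $S_0$. By Lemma 3(i), we may fix $\delta=\delta(q)$ so small that (10) holds and it is likely that $|R-\tilde R|\le1/q$ on this set, where

$$\tilde R(S)=\sum_i\big[\{z_i+F_i(S)\}^2+|\xi_i|^2\big].$$

Fix an adjacent pair and $S\in\mathcal G_+$, and put $\rho=P_J/P_I$. The wall values $\beta(\rho-1)/\{1+\lambda(\rho-1)\}$ have one sign and are monotone in $\lambda$. It is likely that, for every pair and every $j$, the sums of the first $j$ and of the last $j$ corresponding $z_i$ are at most $4\sqrt{jL}$ in absolute value.

List the absolute wall values of one pair as $f_1\ge\cdots\ge f_{M+1}$, and number its $z_i$ accordingly. Summation by parts and the Cauchy-Schwarz inequality give

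$$\Big|\sum_jf_jz_j\Big|\le4\sqrt L\sum_jf_j(\sqrt j-\sqrt{j-1})\le4\sqrt L\,|f|\Big(\sum_{j\le M+1}\frac1j\Big)^{1/2}.$$

Summing over pairs gives $|(z^w)^TF^w|\le CL|F^w|$ throughout $\mathcal G_+$. The contribution of the wall rows to $\tilde R(S)-\tilde R(S_0)$ is thus at least

$$|F^w|^2-2CL|F^w|\ge-C^2L^2. \tag{12}$$

*Step 4: the minimum.* It is likely that $|z^b|\le4\sqrt{pL}$. On $\mathcal Z_2$ the barrier rows then contribute at least $L^4/2$ to $\tilde R(S)-\tilde R(S_0)$. By (11) and (12), the minimum of $R$ is attained in $\mathcal Z_1$.

On $\mathcal Z_1$ we have $\rho_j\le1+L^3$. Each wall value is at most $q^{-5/8}\max(\rho,1/\rho)$ in absolute value. Lemma 2 gives $|F^w|=O(q^{-1/8}L^{3C_2})$, so the left side of (12) is $o(1)$ uniformly.

For a barrier row, $F_j\ge-1/L$. Writing $z_j^+=\max(z_j,0)$, we get

$$(z_j+F_j)^2\ge(z_j^+)^2-2|z_j|/L=(z_j^+)^2-O(L^{-1/2}).$$

It is therefore likely that $Q\ge T_q-\epsilon_q$, where $\epsilon_q\to0$ and

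$$T_q=\sum_{j\le p}(z_j^+)^2+\sum_{i>p}z_i^2+\sum_i|\xi_i|^2.$$

Conditioning on the signs of $z_1,\ldots,z_p$ shows that $T_q$ has the stated law.

We have $\mathrm ET_q=N-p/2$ and $\mathrm ET_q^2=O(q^2)$. By the Cauchy-Schwarz inequality, the exceptional event contributes $O(q^{-1/2})$ to $\mathrm ET_q$. Hence $\mathrm EQ\ge N-p/2-o(1)$. Finally, for $s>p/2$ and large $q$, (9) gives

$$P\{Q>\chi^2_N(\alpha)-s\}\ge\alpha+\{s-p/2-o(1)\}\varphi_N>\alpha.\qquad ∎$$

**Proof of Theorem 3.** *Step 1: one block.* Fix an integer $\ell\ge4/\gamma$. Take the configuration of Theorem 2 with $(p,k,q)$ replaced by $(2\ell,\ell,q_0)$. As a complement of $S_0$, use the span of the last $\ell$ coordinate vectors. Every member of $\mathcal G_+$ is the graph of a linear map from $S_0$ to this complement. Choose bases, and write $R(\theta)$ for the value of $R$ at the graph of the $\ell\times\ell$ matrix $\theta$.

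Let $Z$ be an independent standard normal $\ell\times\ell$ matrix. For $\kappa>0$ put

$$G_\kappa=R(0)+|Z|^2-\min_\theta\{R(\theta)+|Z+\kappa\theta|^2\}. \tag{13}$$

Then $0\le G_\kappa\le R(0)+|Z|^2$.

Let $\kappa\to0$ along a sequence for which the minimizing graphs converge to some $S^*$. If $S^*$ is a graph, then $\limsup G_\kappa\le R(0)-Q$. Otherwise $S^*\in\mathcal Z_3$ and $\limsup G_\kappa\le R(0)+|Z|^2-R(S^*)$. The second case is impossible when (11) holds and $|Z|^2<q_0^{2/3}/2$, an event of probability $1-O(q_0^{-3})$. Fatou's lemma and Theorem 2 give

$$\limsup_{\kappa\to0}\mathrm EG_\kappa\le\ell+o(1)\qquad(q_0\to\infty).$$

Fix $q_0\ge2\ell$ and $\kappa$ such that $\mathrm EG_\kappa\le2\ell$.

*Step 2: packing blocks into rows.* Write $\mathbb R^p=U\oplus V$ with $\dim U=k$. Split the coordinates into $U_1,\ldots,U_{a_0}$ and $V_1,\ldots,V_{b_0}$, where $a_0=\lceil k/\ell\rceil$ and $b_0=\lceil\nu/\ell\rceil$. All these summands have dimension $\ell$, except possibly the last of each kind.

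Independently for each $(a,b)$, take $q_0$ independent vectors $x_j^{ab}\in U_a\oplus V_b$. If both summands have dimension $\ell$, they are a copy of the configuration in Step 1, with $U_a$ in the role of $S_0$. Otherwise they are standard normal. Let $R^{ab}$ be their residual sum. Also take an independent standard normal matrix $Z_{ab}:U_a\to V_b$.

For each $d\in\{1-a_0,\ldots,b_0-1\}$ and $j\le q_0$, assemble the $x_j^{ab}$ with $b-a=d$ into one vector $\tilde x_{dj}\in\mathbb R^p$. Fill the unused summands with independent standard normal vectors. For $\epsilon>0$, let $D_d$ multiply $U_a$ by $\epsilon^{(a+d)^2}$ and $V_b$ by $\epsilon^{2bd-b^2}$. The vectors $D_d\tilde x_{dj}$ are our first rows. This scaling is the diagonal degeneration used in the study of determinantal ideals (Sturmfels (1990)).

For each $a$ and each coordinate vector $u$ of $U_a$, add the *anchor row*

$$u+\delta w_u-\kappa^{-1}\sum_b\epsilon^{-2ab}Z_{ab}u,$$

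where the $w_u$ are independent and standard normal in $U$. All rows are independent and nondegenerate, and their means span $U$. Their number is $q=k+q_0(a_0+b_0-1)$. This lies between $p$ and $Cp$, with $C$ depending only on $\gamma$.

*Step 3: the limit.* Let $S(\theta)$ be the graph of the map $U\to V$ with blocks $\epsilon^{-2ab}\theta_{ab}$. The bound $Q\le R(U)$ has a right side that depends on neither $\delta$ nor $\epsilon$.

First let $\delta\to0$. By (3), the anchor residuals at $S(\theta)$ sum in the limit to $\sum_{a,b}|Z_{ab}+\kappa\theta_{ab}|^2$, uniformly for bounded $\theta$.

Suppose that $S_\delta\to S^*$, where $S^*$ is not a graph over $U$. Then some unit vector $v\in U$ is orthogonal to $S^*$. Choose $v_\delta\perp S_\delta$ with $v_\delta\to v$, and an anchor with $v^Tu\ne0$. In the first expression in (3), evaluated at $v_\delta$, the numerator tends to $(v^Tu)^2$ and the denominator to zero. So $R(S_\delta)\to\infty$. The minimizers therefore stay in a bounded set of $\theta$, and the limit may be taken inside the minimum.

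Next let $\epsilon\to0$. The anchor term keeps the minimizing $\theta$ bounded. The subspace $D_d^{-1}S(\theta)$ is the graph of the map with blocks

$$\epsilon^{(b-a-d)^2}\theta_{ab},$$

so only the blocks with $b-a=d$ survive. Uniformly for bounded $\theta$, the residuals of the rows $D_d\tilde x_{dj}$ sum in the limit to $\sum_{a,b}R^{ab}(\theta_{ab})$, plus terms free of $\theta$. Thus, almost surely,

$$\lim_{\epsilon\to0}\lim_{\delta\to0}Q=R(U)-\sum_{a,b}G^{ab}, \tag{14}$$

where $G^{ab}$ is (13) computed from $R^{ab}$ and $Z_{ab}$.

The $G^{ab}$ are independent, and each is bounded by a chi-square variable with at most $q_0\ell+\ell^2$ degrees of freedom. At most $k\nu/\ell^2$ pairs have both summands of dimension $\ell$, and for these $\mathrm EG^{ab}\le2\ell$. There are at most $a_0+b_0$ other pairs. Chebyshev's inequality gives

$$\sum_{a,b}G^{ab}\le2k\nu/\ell+O_P(p),\qquad R(U)=N+O_P(p).$$

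Since $2/\ell\le\gamma/2$ and $p=o(k\nu)$, the right side of (14) exceeds $N-\gamma k\nu$ with probability tending to one. Choosing $\epsilon$ and then $\delta$ small enough for each $(p,k)$ completes the proof. ∎
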